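\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\ran}{\mathcal{R}}
\renewcommand{\ker}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\CL}{C_\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\gl}{\lambda}
\newcommand{\gw}{\omega}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step $\bm{#1}^\circ$:}}

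\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs for Robust Output Regulation of\\ Regular Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}

\begin{abstract}
We give short proofs of the internal model principle and of Paunonen's three controller designs for regular linear systems, in the setting of a finite-dimensional exosystem and exponential closed-loop stability. The designs are (i) a minimal controller for stable plants and diagonal exosystems, and (ii) a dual observer-based and (iii) an observer-based controller for stabilizable plants that are detectable by bounded output injection. They require the transfer function to be surjective at the frequencies of the exosystem. The principle follows from one recursion and a dimension count, and closed-loop stability follows for all three controllers from one small gain criterion. For the minimal controller the proof also gives an explicit range for the gain.
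\end{abstract}

\section{Introduction}

This paper concerns robust output regulation of a regular linear system
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad y(t)=\CL x(t)+Du(t)
\end{equation}
on a Banach space $X$. A finite-dimensional \emph{exosystem}
\begin{equation}\label{eq:exo}
\dot v(t)=Sv(t),\qquad w(t)=Ev(t),\qquad y_{\mathit{ref}}(t)=-Fv(t)
\end{equation}
produces a disturbance and a reference. One looks for a stabilizing controller
\begin{equation}\label{eq:contr}
\dot z(t)=\G_1z(t)+\G_2e(t),\qquad u(t)=Kz(t)
\end{equation}
under which the error $e=y-y_{\mathit{ref}}$ decays, and still decays after the plant has been perturbed. The finite-dimensional theory is due to Francis and Wonham~\cite{FW} and Davison~\cite{Dav}. Extensions to infinite-dimensional plants include~\cite{LT,HP00,RW,Imm,HP10,PP10,PP14} and, recently,~\cite{LZW}.

For regular linear systems, Paunonen~\cite{Pau} established an internal model principle and constructed three robust controllers. These are Theorems~3.4, 4.1, 5.1 and~6.1 in the arXiv version, whose numbering we use. The designs have since been adapted to infinite-dimensional exosystems~\cite{Pau17}, to model reduction~\cite{PPh} and to implementation as partial differential equations~\cite{PH}. Our purpose is to prove the four theorems more simply, for the same controllers and with no added hypotheses. We use standard facts on semigroups and well-posed systems, together with the Hautus test. No result on output regulation is assumed.

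We first treat the \emph{internal model principle}, which characterizes the robust controllers among the stabilizing ones. In~\cite{Pau} it is deduced from the theory in~\cite[Sec.~4--7]{PP14}. That theory also covers infinite-dimensional exosystems and strong stability, which we do not consider. Our proof rests on the observation that every exponential polynomial solution of~\eqref{eq:contr} at a frequency of the exosystem occurs in the closed loop for exactly one reference signal. Robustness therefore means that such solutions, up to the appropriate degree, have $e=0$. This is a trajectory form of Immonen's internal model structure~\cite{Imm}, whose relation to the other notions of an internal model was studied in~\cite{PP10}. Comparing coefficients turns it into the $\G$-conditions, and counting dimensions turns it into the p-copy condition. The count is related to the isomorphisms between $\ker(i\gw_k-\G_1)$ and the output space used in~\cite{PP10,PP14}.

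The other task is to prove closed-loop stability. In~\cite{Pau} each controller has its own similarity transformation of the closed-loop operator and its own computation of the transformed domain. We show that all three controllers satisfy one operator identity, which says that a linear function $\Pi z$ of the controller state obeys the equation of an observer, up to a bounded multiple of $e$. The equation for $x-\Pi z$ then contains no unbounded input operator, and stability follows from a small gain estimate~\cite{Zam}. The same criterion shows that $\G_1$ generates a semigroup. Relating plant and compensator through such a map is an idea of Luenberger~\cite{Lue} and Schumacher~\cite{Sch}. The operators $H$ below are those of~\cite{Pau}, and so are, up to sign, the variables $\xi$ and $\eta$. What we add is the common identity and the single argument built on it.

For the minimal controller, the proof in~\cite{Pau} treats a term of order $\eps^2$ as a perturbation of a semigroup whose stability margin itself vanishes with the gain $\eps$. We need no comparison of such rates, because an energy identity bounds one half of the loop by $1$ for every $\eps$. This is a time-domain relative of the low-gain arguments in~\cite{LT,HP00,RW}. For the other two controllers the loop gain is zero. The variants in~\cite{Pau} with infinite-dimensional output spaces or reduced order internal models take a few more lines.

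Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:IMP} proves the internal model principle. The stability criterion is in Section~\ref{sec:crit}. It is applied to the three controllers in Sections~\ref{sec:min}--\ref{sec:obs}. The appendix contains a lemma on damped internal models.

\section{The Plant, the Exosystem and the Closed Loop}
\label{sec:setting}

All spaces are complex, $X$ and $Z$ are Banach spaces, and the input and output spaces $U$ and $Y$ are Hilbert spaces. We write $\Dom(\cdot)$, $\ker(\cdot)$ and $\ran(\cdot)$ for domain, kernel and range, $R(\gl,A)=(\gl-A)^{-1}$, and $\norm{\cdot}_\tau$ for the norm of $L^2(0,\tau)$. An operator is called \emph{stable} if it generates an exponentially stable strongly continuous semigroup. Admissibility is meant in the $L^2$ sense, and for output operators it includes boundedness in the graph norm.

The plant is a regular linear system~\cite{Wei,Sta}. Let $X_1$ be $\Dom(A)$ with the graph norm, and let $A_{-1}:X\to X_{-1}$ be the extension of $A$ to the extrapolation space. The operators $B\in\Lin(U,X_{-1})$ and $C\in\Lin(X_1,Y)$ are admissible, $D\in\Lin(U,Y)$, and for $w=0$ the map $(x(0),u)\mapsto y$ is bounded from $X\times L^2(0,\tau;U)$ to $L^2(0,\tau;Y)$. The $\Lambda$-extension $\CL x=\lim_{\gl\to\infty}\gl CR(\gl,A)x$ is defined at least on
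\[
X_B=\{\,x\in X\mid A_{-1}x\in X+\ran(B)\,\},
\]
and $P(\gl)=\CL R(\gl,A_{-1})B+D\in\Lin(U,Y)$ for $\gl\in\rho(A)$.

The exosystem acts on a finite-dimensional space $W$, with $E\in\Lin(W,X)$ and $F\in\Lin(W,Y)$. The distinct eigenvalues of $S$ are $i\gw_1,\ldots,i\gw_q\in i\R$. To $i\gw_k$ belongs a single Jordan block, of size $n_k$, on the generalized eigenspace $W_k$. The standing assumptions are those of~\cite{Pau}.

\begin{assumption}\label{ass:stab}
There is $L_s\in\Lin(Y,X)$ such that $A+L_sC$ is stable. There is also an operator in $\Lin(X_1,U)$, with $\Lambda$-extension $K_s$, such that $(A,B,K_s,0)$ is regular, $I$ is an admissible feedback for it, and $(A_{-1}+BK_s)|_X$ is stable.
\end{assumption}

\begin{assumption}\label{ass:zeros}
Each $i\gw_k$ lies in $\rho(A)$, and each $P(i\gw_k)$ is surjective.
\end{assumption}

We use the following standard facts. In (F1) and (F2), $\sA$ generates a semigroup on a Banach space, $\sC$ is admissible for $\sA$, the operators $\sB$ and $\sD$ are bounded, and inputs and outputs take values in Hilbert spaces.
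\begin{itemize}
\item[(F1)] The operator $\sA+\sB\sC$ with domain $\Dom(\sA)$ generates a semigroup, and output operators admissible for $\sA$ are admissible for it~\cite[Sec.~III.3.c]{EN},~\cite{HI}.
\item[(F2)] If $\sA$ is stable, the solutions of $\dot f=\sA f+\sB g$, $h=\sC_\Lambda f+\sD g$ satisfy
\[
\norm f_\tau\le M(\norm{f(0)}+\norm g_\tau),\qquad
\norm h_\tau\le M\norm{f(0)}+\gamma\norm g_\tau
\]
with $M$ independent of $\tau$. The \emph{gain} $\gamma=\gamma(\sA,\sB,\sC,\sD)$ is the norm of $g\mapsto h$ in $L^2(0,\infty)$ for $f(0)=0$. It is finite and equals $\sup_{\re\gl>0}\norm{\sC R(\gl,\sA)\sB+\sD}$. There is $\alpha>0$ such that $\ee^{\alpha\cdot}h\in L^2(0,\infty)$ whenever $g=0$~\cite[Ch.~2, 4, 10]{Sta}.
\item[(F3)] A semigroup whose orbits all lie in $L^2(0,\infty)$ is exponentially stable (Datko--Pazy, \cite[Thm.~V.1.8]{EN}).
\item[(F4)] Under Assumption~\ref{ass:stab}, $K_s$ and $\CL+DK_s$ are admissible for $(A_{-1}+BK_s)|_X$, and $I-K_sR(\gl,A_{-1})B$ is boundedly invertible for large $\gl$ (the feedback theorem, \cite{Wei},~\cite[Ch.~7]{Sta}).
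\end{itemize}

The controllers are written in terms of the operators
\[
A_K=A_{-1}+BK_s,\qquad C_K=\CL+DK_s,\qquad A_L=A_{-1}+L_s\CL
\]
on $X_\Lambda=\Dom(\CL)\cap\Dom(K_s)\supset X_B$. We recall the meaning of their resolvents. For $\sA\in\{A_K,A_L\}$ and $\mu\in i\R$, stability of $\sA|_X$ makes $\mu-\sA$ a bijection from $X_\Lambda$ onto $X+\sA X_\Lambda$, and $R(\mu,\sA)$ is its inverse. Take $\gl$ large and $J_0=R(\gl,A_{-1})BQ$, where $Q=(I-K_sR(\gl,A_{-1})B)^{-1}$ for $A_K$ and $Q=I$ for $A_L$. Then $B_0=B-(\mu-\sA)J_0\in\Lin(U,X)$. Hence $R(\mu,\sA)B=J_0+R(\mu,\sA|_X)B_0$ is well defined and has range in $X_B$. It is bounded into $X$, and its products with $\CL$ and $K_s$ are bounded.

We also note that if $G\in\Lin(Z_0)$ is stable on a Hilbert space $Z_0$, then
\begin{equation}\label{eq:tri}
\pmat{G&0\\ \ast&A_K|_X}\ \text{is stable, and $(\ast,\pm K_s)$, $(\ast,\pm C_K)$ are admissible for it,}
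\end{equation}
where each $\ast$ is an arbitrary bounded operator defined on $Z_0$. Stability follows by variation of constants, and admissibility from (F4) and (F1).

A \emph{controller} consists of a semigroup generator $\G_1$ on $Z$, an operator $\G_2\in\Lin(Y,Z)$ and an admissible $K:\Dom(\G_1)\to U$. With $x_e=(x,z)$ and $C_e=(\CL,DK)$, the closed loop is $\dot x_e=A_ex_e+(Ev,\G_2Fv)$, $e=C_{e\Lambda}x_e+Fv$, where
\begin{gather*}
A_e=\pmat{A_{-1}&BK\\0&\G_1}+\pmat{0\\\G_2}C_e,\\
\Dom(A_e)=\{\,(x,z)\in X_B\times\Dom(\G_1)\mid A_{-1}x+BKz\in X\,\}.
\end{gather*}
The plant driven by the unforced controller defines a semigroup, since $B$ and $K$ are admissible. Taking Laplace transforms shows that its generator is the first term of $A_e$, and $C_e$ is admissible for it because the plant is well posed. By (F1), $A_e$ generates a semigroup $T_e(t)$ for which $C_e$ is admissible.

\section{Robust Output Regulation and the Internal Model Principle}
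\label{sec:IMP}

Let $\Ops$ consist of all $(\tilde A,\tilde B,\tilde C,\tilde D,\tilde E,\tilde F)$ in which the first four operators form a regular linear system, every $i\gw_k$ lies in $\rho(\tilde A)$, and $\tilde E$, $\tilde F$ are bounded.

\medskip\noindent\textbf{The Robust Output Regulation Problem.} Find a controller with these properties:
\begin{itemize}
\item[(a)] $A_e$ is stable.
\item[(b)] There is $\alpha>0$ such that $\ee^{\alpha\cdot}e\in L^2(0,\infty;Y)$ for all $x_e(0)$ and $v(0)$.
\item[(c)] Property (b) holds, possibly with another $\alpha$, for every member of $\Ops$ whose closed-loop operator is stable.
\end{itemize}

\begin{definition}
Let $p=\dim Y<\infty$. The controller has a \emph{p-copy internal model} if at each $i\gw_k$ the operator $\G_1$ has at least $p$ Jordan chains of length at least $n_k$ whose eigenvectors are linearly independent.
\end{definition}

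\begin{definition}
The controller satisfies the \emph{$\G$-conditions} if for each $k$, with $N=\G_1-i\gw_k$,
\begin{equation}\label{eq:G}
\ran(N)\cap\ran(\G_2)=\{0\},\qquad \ker(\G_2)=\{0\},\qquad \ker(N^{n_k-1})\subset\ran(N).
\end{equation}
\end{definition}

A \emph{mode of order $n$ at $\mu$} is a function
\[
f(t)=\ee^{\mu t}\sum_{j=1}^n\frac{t^{n-j}}{(n-j)!}f_j
\]
with arbitrary vector coefficients $f_j$. We put $f_0=0$. If $f$ and $g$ are such modes and $f$ takes values in the domain of a linear operator $\sA$, then
\begin{equation}\label{eq:rec}
\dot f=\sA f+g\quad\Longleftrightarrow\quad f_{j-1}=(\sA-\mu)f_j+g_j\quad(j=1,\ldots,n).
\end{equation}
When $\mu-\sA$ is bijective, each $g$ thus determines exactly one $f$. In particular, let $A_e$ be stable and $v(0)\in W_k$. Then $v$ is a mode of order $n_k$ at $i\gw_k$, and so is exactly one closed-loop solution $x_e^s$. We call this solution a \emph{steady state}.

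\begin{lemma}\label{lem:steady}
If $A_e$ is stable, then \textup{(b)} holds if and only if every steady state has zero error.
\end{lemma}

\begin{proof}
By linearity it suffices to consider $v(0)\in W_k$. The error is the sum of the error of $x_e^s$ and of $C_{e\Lambda}T_e(\cdot)(x_e(0)-x_e^s(0))$. The second term decays as required by (F2). The first is a mode at $i\gw_k$, so it lies in $L^2(0,\infty;Y)$ only if it vanishes.
\end{proof}

\begin{theorem}[{\cite[Thm.~3.4]{Pau}}]\label{thm:IMP}
If $A_e$ is stable, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] The controller solves the robust output regulation problem.
\item[\textup{(ii)}] For each $k$, if modes $z$ and $e$ of order $n_k$ at $i\gw_k$ satisfy $\dot z=\G_1z+\G_2e$, then $e=0$.
\item[\textup{(iii)}] The $\G$-conditions hold.
\end{itemize}
If $p=\dim Y<\infty$, they are also equivalent to
\begin{itemize}
\item[\textup{(iv)}] The controller has a p-copy internal model.
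\end{itemize}
\end{theorem}

\begin{proof}
Fix $k$ and write $\mu=i\gw_k$, $n=n_k$ and $N=\G_1-\mu$. Let $\cM_m$ be the space of pairs $(z,e)$ of modes of order $m$ at $\mu$ with $\dot z=\G_1z+\G_2e$, that is,
\begin{equation}\label{eq:chain}
z_{j-1}=Nz_j+\G_2e_j\qquad(j=1,\ldots,m).
\end{equation}
Let $f$ be a $Y$-valued mode of order $m$ at $\mu$. Since $\mu\in\rho(A_e)$, the nominal closed loop with $w=0$ and $y_{\mathit{ref}}=-f$ has a unique mode solution, which gives a pair $\Phi f=(z,e)\in\cM_m$. The linear map $\Phi$ is bijective. Indeed, let $(z,e)\in\cM_m$. Since $\mu\in\rho(A)$, exactly one mode $x$ solves $\dot x=A_{-1}x+BKz$. The pair $(x,z)$ takes values in $\Dom(A_e)$, and $f=e-C_e(x,z)$ is the unique preimage.

(i)$\Leftrightarrow$(ii). Whatever the plant, a steady state satisfies the controller equation. So (ii) implies (i) by Lemma~\ref{lem:steady}. Conversely, take $v(0)$ at the top of a Jordan chain in $W_k$. The $n$ coefficients of $v$ are then independent, so every $Y$-valued mode of order $n$ at $\mu$ equals $\tilde Fv$ for some $\tilde F$. As $(A,B,C,D,0,\tilde F)\in\Ops$, (i) and Lemma~\ref{lem:steady} give $e=0$ throughout $\ran(\Phi)=\cM_n$.

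(ii)$\Rightarrow$(iii). If $Nz'+\G_2y=0$, then $\ee^{\mu t}(z',y)\in\cM_1\subset\cM_n$ and $y=0$. This gives the first two conditions in~\eqref{eq:G}. Now let $N^{n-1}a=0$. The second row of the solvable equation $(A_e-\mu)x_e=(0,a)$ has the form $a=Nz_n+\G_2e_n$. With $z_j=N^{n-1-j}a$ and $e_j=0$ for $j<n$ we obtain a solution of~\eqref{eq:chain}. Thus $e_n=0$ and $a\in\ran(N)$.

(iii)$\Rightarrow$(ii). Suppose that $e_1=\cdots=e_{j-1}=0$ in~\eqref{eq:chain}, where $1\le j\le n$. Then $z_{j-1}\in\ker(N^{j-1})\subset\ran(N)$. Hence $\G_2e_j\in\ran(N)$, and $e_j=0$.

(ii)$\Leftrightarrow$(iv). Because $\Phi$ is bijective, $\dim\cM_m=mp$. By~\eqref{eq:chain}, the pairs with $e=0$ form a subspace isomorphic to $\ker(N^m)$. Thus $\dim\ker(N)\le p$, and (ii) says that $\dim\ker(N^n)=np$. Now $\dim\ker(N^n)=d_1+\cdots+d_n$, where $d_j=\dim N^{j-1}\ker(N^j)$ is the largest number of independent Jordan chains of length at least $j$. Since $p\ge d_1\ge\cdots\ge d_n$, the sum equals $np$ exactly when $d_n\ge p$.
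\end{proof}

\section{The Stability Criterion}
\label{sec:crit}

The next theorem is the only place where we analyse the stability of $A_e$. It does not presuppose that $\G_1$ is a generator.

\begin{theorem}\label{thm:crit}
Let $\G_1:\Dom(\G_1)\subset Z\to Z$ and $K:\Dom(\G_1)\to U$ be linear, let $\G_2\in\Lin(Y,Z)$, and let $\Pi\in\Lin(Z,X)$ map $\Dom(\G_1)$ into $X_B$. Put
\[
\Gamma=\CL\Pi+DK,\qquad \cA=\G_1+\G_2\Gamma,\qquad \Delta=L_s+\Pi\G_2,
\]
where $\Gamma$ and $\cA$ have domain $\Dom(\G_1)$. Assume that
\begin{itemize}
\item[\textup{(S1)}] $\Pi\G_1=A_{-1}\Pi+BK+L_s\Gamma$ on $\Dom(\G_1)$,
\item[\textup{(S2)}] $\cA$ is stable, and $K$ and $\Gamma$ are admissible for $\cA$,
\item[\textup{(S3)}] $\gamma_1=\gamma(A+L_sC,\Delta,C,0)$ and $\gamma_2=\gamma(\cA,\G_2,\Gamma,I)$ satisfy $\gamma_1\gamma_2<1$.
\end{itemize}
Then $(\G_1,\G_2,K)$ is a controller and $A_e$ is stable. If $\Delta=0$, then \textup{(S3)} is automatic.
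\end{theorem}

\begin{proof}
By (F1), $\G_1=\cA-\G_2\Gamma$ generates a semigroup for which $K$ is admissible. Let $(x,z)=T_e(\cdot)x_{e0}$ with $x_{e0}\in\Dom(A_e)$, and put $e=C_e(x,z)$ and $\xi=x-\Pi z$. The function $\xi$ is continuously differentiable in $X$, and (S1) gives
\[
\dot\xi=A_{-1}\xi-L_s\Gamma z-\Pi\G_2e.
\]
Therefore $A_{-1}\xi(t)\in X$, that is, $\xi(t)\in\Dom(A)$. With $r=C\xi=e-\Gamma z$ the closed loop reads
\begin{align}
\dot\xi&=(A+L_sC)\xi-\Delta e, & r&=C\xi,\label{eq:half1}\\
\dot z&=\cA z+\G_2r, & e&=\Gamma z+r.\label{eq:half2}
\end{align}
The function $e$ is continuous, and by~\eqref{eq:half1} so is $r$. From (F2),
\[
\norm r_\tau\le M\norm{x_{e0}}+\gamma_1\norm e_\tau,\qquad
\norm e_\tau\le M\norm{x_{e0}}+\gamma_2\norm r_\tau .
\]
Since $\gamma_1\gamma_2<1$, both norms are at most a constant times $\norm{x_{e0}}$, uniformly in $\tau$. By (F2) the same holds for $\norm\xi_\tau$ and $\norm z_\tau$, and hence for $\norm{T_e(\cdot)x_{e0}}_\tau$. The last bound extends to all $x_{e0}$ by density, and (F3) applies.
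\end{proof}

\section{The Minimal Controller for a Stable Plant}
\label{sec:min}

Here $A$ is stable, so that we may take $L_s=0$, and $S$ is diagonal. Choose any $K_0^k\in\Lin(Y,U)$ for which $P(i\gw_k)K_0^k$ is boundedly invertible. Right inverses of the operators $P(i\gw_k)$ will do. On $Z=Y^q$ define
\[
\G_1=\diag(i\gw_kI_Y)_{k=1}^q,\quad
\G_2=(\G_2^k)_{k=1}^q=\bigl(-(P(i\gw_k)K_0^k)^\ast\bigr)_{k=1}^q,\quad
K=\eps(K_0^1,\ldots,K_0^q).
\]

\begin{theorem}[{\cite[Thm.~4.1]{Pau}}, with an explicit bound]\label{thm:min}
Let $A$ be stable and $S$ diagonal. Then
\[
\gamma_0=\sup_{\re\gl>0}\Bigl\lVert\sum_{k=1}^q\frac{P(i\gw_k)-P(\gl)}{\gl-i\gw_k}\,K_0^k\G_2^k\Bigr\rVert
\]
is finite. For every $\eps>0$ with $\eps\gamma_0<1$, the operator $A_e$ is stable, the $\G$-conditions hold, and the controller solves the robust output regulation problem.
\end{theorem}

\begin{proof}
Let $H\in\Lin(Z,X)$ have the blocks $R(i\gw_k,A_{-1})BK_0^k$, and take $\Pi=\eps H$. Then (S1) holds block by block, and $\Gamma=-\eps\G_2^\ast$. Lemma~\ref{lem:damp} shows that $\cA=\G_1-\eps\G_2\G_2^\ast$ is stable, which gives (S2). In~\eqref{eq:half2} we have $\dot z=\G_1z+\G_2e$ and $\eps\G_2^\ast z=r-e$. As $\G_1$ is skew-adjoint,
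\[
\eps\frac{d}{dt}\norm z^2=2\re\langle e,r-e\rangle\le\norm r^2-\norm e^2 .
\]
Integration from $z(0)=0$ yields $\gamma_2\le1$. By the resolvent identity, the sum in the definition of $\gamma_0$ equals $CR(\gl,A)H\G_2$. So $\gamma_0<\infty$ and $\gamma_1=\eps\gamma_0$ by (F2), and Theorem~\ref{thm:crit} shows that $A_e$ is stable.

For modes of order one at $i\gw_k$, the $k$th row of $\dot z=\G_1z+\G_2e$ is $\G_2^ke=0$. Hence $e=0$, and Theorem~\ref{thm:IMP} completes the proof.
\end{proof}

\section{The Dual Observer-Based Controller}
\label{sec:dual}

This is the controller of~\cite[Sec.~5]{Pau}, where $K_s$ and $L_s$ are called $K_2^\Lambda$ and $L_1$. They may be any operators as in Assumption~\ref{ass:stab}.

\step{1} Let $Z=Z_0\times X$ with $Z_0=Y^{n_1}\times\cdots\times Y^{n_q}$. We index the components of $\zeta\in Z_0$, and the blocks of operators to or from $Z_0$, by pairs $kl$ with $1\le l\le n_k$. Define
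\begin{equation}\label{eq:G1}
(G_1\zeta)^{kl}=i\gw_k\zeta^{kl}+\zeta^{k,l+1},\qquad \zeta^{k,n_k+1}=0 .
\end{equation}
Choose any $K_1\in\Lin(Z_0,U)$ for which all $P(i\gw_k)K_1^{k1}$ are boundedly invertible.

\step{2} Define $H\in\Lin(Z_0,X)$, with range in $X_B$, and $C_1\in\Lin(Z_0,Y)$ by
\[
H^{kl}=\sum_{j=1}^l(-1)^{l-j}R(i\gw_k,A_L)^{l+1-j}(B+L_sD)K_1^{kj},\qquad C_1=\CL H+DK_1 .
\]

\step{3} Choose any $G_2\in\Lin(Y,Z_0)$ for which $G_1+G_2C_1$ is stable. Put $L=L_s+HG_2$, $\Dom(\G_1)=Z_0\times\Dom(A_K|_X)$ and
\[
\G_1=\pmat{G_1&G_2C_K\\0&A_K+LC_K},\qquad \G_2=\pmat{G_2\\L},\qquad K=(K_1,\,-K_s).
\]

\begin{theorem}[{\cite[Thm.~5.1]{Pau}}]\label{thm:dual}
Let $\dim Y<\infty$.
\begin{itemize}
\item[\textup{(i)}] The equation $HG_1=A_LH+(B+L_sD)K_1$ has $H$ as its only solution. The pair $(C_1,G_1)$ is detectable, so Step~$3^\circ$ is possible.
\item[\textup{(ii)}] The triple $(\G_1,\G_2,K)$ is a controller, and $A_e$ is stable.
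\item[\textup{(iii)}] The controller has a p-copy internal model and solves the robust output regulation problem.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $\mu=i\gw_k$. In blocks the equation is $(\mu-A_L)H^{kl}=(B+L_sD)K_1^{kl}-H^{k,l-1}$ with $H^{k0}=0$, and Step~$2^\circ$ gives the unique solution of this recursion. We can rewrite the equation as
\begin{equation}\label{eq:syl1}
HG_1=A_{-1}H+BK_1+L_sC_1 .
\end{equation}
Its block $k1$ gives $H^{k1}=R(\mu,A_{-1})(BK_1^{k1}+L_sC_1^{k1})$, and therefore
\begin{equation}\label{eq:C1}
\bigl(I-CR(\mu,A)L_s\bigr)C_1^{k1}=P(\mu)K_1^{k1}.
\end{equation}
The first factor has the bounded inverse $I+CR(\mu,A_L)L_s$, so $C_1^{k1}$ is boundedly invertible. Thus $C_1$ is injective on every eigenspace of $G_1$, and the Hautus test~\cite{Hau} applies.

(ii) Take $\Pi=(H,-I)$. Then $\Delta=0$, $\Gamma=(C_1,-C_K)$, and
\[
\Pi\G_1=(HG_1,\,-A_K-L_sC_K),\qquad \cA=\pmat{G_1+G_2C_1&0\\LC_1&A_K|_X}.
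\]
So (S1) follows from~\eqref{eq:syl1} and (S2) from~\eqref{eq:tri}, and Theorem~\ref{thm:crit} applies.

(iii) On $Z_0\times\{0\}$ the operator $\G_1$ acts as $G_1$, which has the required Jordan chains. Now use Theorem~\ref{thm:IMP}.
\end{proof}

\subsection{Diagonal Exosystems and Reduced Order Internal Models}

In the proof of (i) and (ii), the dimension of $Y$ mattered only in the Hautus test. For a diagonal exosystem Lemma~\ref{lem:damp} takes its place. We drop the index $l=1$.

\begin{theorem}[{cf.~\cite[Thm.~5.2]{Pau}}]\label{thm:dualdiag}
Let $S$ be diagonal and let $Y$ be any Hilbert space. Then $G_2=-C_1^\ast$ is a valid choice in Step~$3^\circ$, and the resulting controller solves the robust output regulation problem.
\end{theorem}

\begin{proof}
By~\eqref{eq:C1} and Lemma~\ref{lem:damp}, $G_1-C_1^\ast C_1$ is stable, and hence so is $A_e$. With $z=(\zeta,\hat x)$ and $g=e+C_K\hat x$, the controller equation is $\dot\zeta=G_1\zeta+G_2g$, $\dot{\hat x}=A_K\hat x+Lg$. For modes of order one at $i\gw_k$, the first equation gives $(C_1^k)^\ast g=0$, so $g=0$. The second then gives $\hat x=0$. Thus $e=0$, and Theorem~\ref{thm:IMP} applies.
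\end{proof}

\begin{remark}
In~\cite[Thms.~4.4 and~5.3]{Pau} robustness is required only within a class $\Ops_0\subset\Ops$. The $k$th copy of $Y$ in Theorem~\ref{thm:min} or~\ref{thm:dualdiag} is replaced by a Hilbert space $Y_k$. The block $K^k$, meaning $K_0^k$ or $K_1^k$, is chosen there so that $P(i\gw_k)K^k$ is bounded below and, for every member of $\Ops_0$,
\[
y_k:=(\tilde CR(i\gw_k,\tilde A)\tilde E+\tilde F)\phi_k\in\ran(\tilde P(i\gw_k)K^k),
\]
where $\phi_k$ spans $W_k$. Our stability proofs use only the lower bound, so they are unchanged. Choose $z$ supported in the component $Y_k$ with $\tilde P(i\gw_k)Kz=-y_k$, and let $x=R(i\gw_k,\tilde A_{-1})(\tilde BKz+\tilde E\phi_k)$. Then $\ee^{i\gw_kt}(x,z)$ solves the perturbed closed loop for $v(0)=\phi_k$ and has zero error. By Lemma~\ref{lem:steady}, property (b) holds for every member of $\Ops_0$ whose closed loop is stable.
\end{remark}

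\section{The Observer-Based Controller}
\label{sec:obs}

This is the controller of~\cite[Sec.~6]{Pau}, which builds on~\cite{HP10}. In~\cite{Pau} the operators $K_s$ and $L_s$ are called $K_{21}^\Lambda$ and $L$, and the plant is assumed to be square. We do not need that restriction. For finitely many inputs and outputs this was already noted in~\cite{PH}.

\step{1} Let $Z=Z_0\times X$ and $G_1$ be as in Section~\ref{sec:dual}. Choose any $G_2\in\Lin(Y,Z_0)$ whose blocks $G_2^{kn_k}$ are boundedly invertible.

\step{2} On the space $X+A_KX_\Lambda$, which contains $\ran(B)$, define a map $H$ into $Z_0$ by
\[
H^{kl}=\sum_{j=l}^{n_k}(-1)^{j-l}G_2^{kj}C_KR(i\gw_k,A_K)^{j+1-l}.
\]
Both $H|_X$ and $B_1=HB+G_2D$ are bounded.

\step{3} Choose any $K_1\in\Lin(Z_0,U)$ for which $G_1+B_1K_1$ is stable. For $z=(\zeta,\hat x)\in Z_0\times X_B$ put $Kz=K_1(\zeta+H\hat x)+K_s\hat x$ and
\[
\G_1z=\pmat{G_1\zeta\\A_{-1}\hat x+BKz+L_s(\CL\hat x+DKz)},\qquad \G_2=\pmat{G_2\\-L_s}.
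\]
The domain of $\G_1$ consists of those $z$ for which $A_{-1}\hat x+BKz\in X$.

\begin{theorem}[{cf.~\cite[Thms.~6.1 and~6.2]{Pau}}]\label{thm:obs}
Let $\dim Y<\infty$, or let $S$ be diagonal.
\begin{itemize}
\item[\textup{(i)}] The map $H$ is the only linear map on $X+A_KX_\Lambda$ that satisfies
\begin{equation}\label{eq:syl2}
G_1H=HA_K+G_2C_K\qquad\text{on }X_\Lambda .
\end{equation}
The pair $(G_1,B_1)$ is stabilizable, so Step~$3^\circ$ is possible. For diagonal $S$ one can take $K_1=-B_1^\ast$.
\item[\textup{(ii)}] The triple $(\G_1,\G_2,K)$ is a controller, and $A_e$ is stable.
\item[\textup{(iii)}] The controller satisfies the $\G$-conditions and solves the robust output regulation problem.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $\mu=i\gw_k$ and $n=n_k$. The rows of~\eqref{eq:syl2} are $H^{kl}(\mu-A_K)=G_2^{kl}C_K-H^{k,l+1}$ with $H^{k,n+1}=0$, and Step~$2^\circ$ gives the unique solution of this recursion. For $u\in U$ let $x=R(\mu,A_{-1})Bu$ and $u'=u-K_sx$. Then $(\mu-A_K)x=Bu'$, so
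\[
B_1^{kn}u'=G_2^{kn}(C_Kx+Du')=G_2^{kn}P(\mu)u .
\]
Thus $B_1^{kn}$ is surjective, which means that $\ran(\mu-G_1)+\ran(B_1)=Z_0$. If $\dim Y<\infty$, apply the Hautus test with the finite-dimensional input space $\ker(B_1)^\perp$. If $S$ is diagonal, the blocks of $B_1^\ast$ are bounded below, and $G_1-B_1B_1^\ast$ is stable by Lemma~\ref{lem:damp}.

(ii) Take $\Pi=(0,I)$. Then $\Delta=0$, and (S1) is the second row in the definition of $\G_1$. Put $J=R(0,A_K)BK_1$, and use on $Z$ the boundedly invertible change of coordinates $\eta=\zeta+H\hat x$, $\chi=\hat x-J\eta$. We have
\[
A_{-1}\hat x+BKz=A_K\hat x+BK_1\eta=A_K\chi,\qquad \Gamma z=C_K\hat x+DK_1\eta .
\]
So $z\in\Dom(\G_1)$ exactly when $\chi\in\Dom(A_K|_X)$, and then $\cA z=(G_1\zeta+G_2\Gamma z,\,A_K\chi)$. By~\eqref{eq:syl2}, the $\eta$-coordinate of $\cA z$ is
\[
G_1\zeta+(G_2C_K+HA_K)\hat x+B_1K_1\eta=G\eta,\qquad G:=G_1+B_1K_1 .
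\]
In the coordinates $(\eta,\chi)$ we therefore have
\[
\cA=\pmat{G&0\\-JG&A_K|_X},\qquad K=(K_1+K_sJ,\;K_s),\qquad \Gamma=(DK_1+C_KJ,\;C_K).
\]
Now (S2) follows from~\eqref{eq:tri}, and Theorem~\ref{thm:crit} applies.

(iii) Let modes $z=(\zeta,\hat x)$ and $e$ of order $n$ at $\mu$ solve the controller equation. The operator $\partial=d/dt-\mu$ shifts coefficients, $(\partial f)_j=f_{j-1}$. By~\eqref{eq:G1} we have $\partial\zeta^{kl}=\zeta^{k,l+1}+G_2^{kl}e$, and hence
\[
0=\partial^n\zeta^{k1}=\sum_{l=1}^nG_2^{kl}\partial^{n-l}e .
\]
If $e$ had a first nonzero coefficient $e_j$, the $j$th coefficient of this sum would be $G_2^{kn}e_j\ne0$. So $e=0$, and Theorem~\ref{thm:IMP} completes the proof.
\end{proof}

\appendix
\section{Appendix}

The following lemma contains~\cite[Lem.~A.1]{Pau}. Its proof compares the damped and undamped motions, in the manner of Haraux~\cite{Har}.

\begin{lemma}\label{lem:damp}
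Let $Y,Y_1,\ldots,Y_q$ be Hilbert spaces and let $G_1=\diag(i\gw_kI_{Y_k})_{k=1}^q$ with distinct real $\gw_k$. If every block $C_1^k\in\Lin(Y_k,Y)$ of $C_1=(C_1^1,\ldots,C_1^q)$ is bounded below, then $G_1-C_1^\ast C_1$ is stable.
\end{lemma}

\begin{proof}
Let $\dot\zeta=(G_1-C_1^\ast C_1)\zeta$. From $\frac{d}{dt}\norm\zeta^2=-2\norm{C_1\zeta}^2$ we get $C_1\zeta\in L^2(0,\infty;Y)$. For each fixed $s\ge0$, variation of constants gives
\[
\sum_{k=1}^q\ee^{i\gw_ks}C_1^k\zeta^k(t)=C_1\ee^{sG_1}\zeta(t)
=C_1\zeta(t+s)+\int_0^sC_1\ee^{(s-\sigma)G_1}C_1^\ast\,C_1\zeta(t+\sigma)\,d\sigma,
\]
and the right side is square integrable in $t$. The vectors $(\ee^{i\gw_ks})_{k=1}^q$ with $s\ge0$ span $\C^q$, so each $C_1^k\zeta^k$ is square integrable. Then so is $\zeta$, and (F3) applies.
\end{proof}

\end{document}
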